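# Gaussian fluctuations of the free energy of high-dimensional linear regression without structural assumptions on the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The free energy of Bayesian linear regression with a Gaussian prior was shown by Mozeika et al. to be self-averaging, provided that the sample covariance spectrum and the noise estimator are. We remove both provisos and determine the law of the fluctuations. For Gaussian true parameters and noise, and i.i.d. covariate vectors with a moment bound on their length but otherwise arbitrary, the free energy at fixed noise parameter is Gaussian at every temperature and in every dimension. The Wasserstein error is of the optimal order $N^{-1/2}$ in the sample size $N$. The same holds for arbitrarily mismatched noisy responses under eighth-moment bounds on the response and on projections of the covariates. When the noise parameter is inferred on a compact interval, the free energy remains self-averaging. If the mean free energy has a unique non-degenerate interior minimum, the free energy and the noise estimator are again Gaussian at rate $N^{-1/2}$.

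---

Statistical physics treats the data of an inference problem as quenched disorder and computes the disorder average of the free energy [1, 2]. This average describes an individual data set only if the free energy is self-averaging. To attach an error bar to it, one also needs the law of the fluctuations.

Mozeika, Aguirre-Lopez, Sheikh, Antenucci and Coolen [3] studied this question for linear regression with a Gaussian prior and an unknown noise parameter. They expressed the variance of the free energy through the two-point function of the covariance spectrum. They concluded that the free energy is self-averaging if the spectrum and the noise estimator are, and noted that the spectral condition holds for Gaussian covariates with identity covariance. Mismatch between model and data was left open.

Rigorous asymptotics are now available for mismatched models and non-Gaussian priors with Gaussian designs [4, 5], and for some non-Gaussian designs [6]. Large deviations have been studied for specific ensembles [7, 8]. The central limit theorems that we know of also use the internal structure of the covariate vector. This applies to spectral statistics, for which one assumes independent entries up to a linear map [9, 10], independent heavy-tailed entries [11], elliptical laws [12] or concentrated quadratic forms [13]. It also applies to noise estimation in misspecified models [14], while Ref. [15] works conditionally on the design. For arbitrary independent covariate vectors, concentration of the spectrum is known [16], but we have found no limit law.

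Here we show that no such structure is needed. Our main result, Theorem 2, covers one-hot and sparse encodings, mixtures and nonlinear feature maps alike. For such data the spectrum can contribute as much to the fluctuations as the noise does.

Let $(z_i,t_i)\in\mathbb R^{d+1}$, $i\le N$, be the observations, and let $Z$ be the matrix with rows $z_i$. With $v=\sigma^2$, the energy of Ref. [3] is

$$
\frac{\|t-Z\theta\|^2}{2v}+\frac{\eta}{2}\|\theta\|^2+\frac N2\log(2\pi v)-\log P(v).
$$

We take $\eta>0$ and rescale $z$ and $\theta$ so that $\eta=1$. We then integrate out $\theta$ at a temperature $T=1/\beta\ge0$, where $T=0$ is maximum a posteriori (MAP) inference. Up to a non-random constant, the result is $\Phi(v)-\log P(v)$, with

$$
\Phi(v)=\frac12\,t^{\top}(v+K)^{-1}t+\frac T2\log\det\Big(I+\frac Kv\Big)+\frac N2\log(2\pi v),\qquad K=ZZ^\top. \tag{1}
$$

This is the free energy at fixed noise parameter.

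Fix a constant $\kappa\ge1$. The prior $P$ lives on a compact interval $\mathcal I\subset(0,\infty)$, on which $|\log P|$ and $|(\log P)'|$ are at most $\kappa$. The full free energy and the noise estimator are

$$
F=-T\log\int_{\mathcal I}e^{-[\Phi(v)-\log P(v)]/T}dv,\qquad \hat v\in\operatorname*{argmin}_{v\in\mathcal I}\,[\Phi(v)-\log P(v)]. \tag{2}
$$

At $T=0$, $F$ is the minimum value. These correspond to Eqs. (17) and (22) of Ref. [3].

We consider two models for the data. In both, $N\ge3$, the dimension $d$ is arbitrary, and all laws may depend on $N$.

*Model A (arbitrary covariates).* The $z_i$ are i.i.d. with any law, and $t=Z\theta_0+\epsilon$. Here $\theta_0\sim\mathcal N(0,S^2I_d)$, $\epsilon\sim\mathcal N(0,\sigma_0^2I_N)$ and $Z$ are independent, and $\sigma_0>0$. This is the setting of the variance formula (59) of Ref. [3], whose derivation uses Gaussian fourth moments.

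*Model B (arbitrary mismatch).* The pairs $(z_i,t_i)$ are i.i.d., and $t=y+\epsilon$ with $\epsilon$ independent of $(z,y)$. The joint law of $(z,y)$ is unrestricted, except that for all unit vectors $u$ and all real $b$

$$
\mathbb E t^8\le\kappa,\quad \mathbb E(u\cdot z)^8\le\frac{\kappa}{N^4},\quad \mathbb E\log^4(1+\|z\|^2)\le\kappa,\quad \operatorname{Var}(\epsilon^2-b\epsilon)\ge\frac1\kappa. \tag{3}
$$

The second condition matches the scaling $z\to z/\sqrt d$ of Ref. [3] when $d$ is proportional to $N$. The last one says that the noise is not close to taking only two values. Model B includes a fixed $\theta_0$, non-Gaussian noise and nonlinear responses.

Constants $C,c>0$ depend only on $\kappa,T,\mathcal I,S,\sigma_0$, unless stated otherwise. We write $G$ for a standard Gaussian variable independent of everything else. The Wasserstein distance $W(X,Y)$ is the supremum of $|\mathbb E\chi(X)-\mathbb E\chi(Y)|$ over 1-Lipschitz $\chi$. Our results follow, and the proofs are in the Appendices.

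**Self-averaging of the free energy**—The conditions on the spectrum and on the noise estimator can both be dropped.

**Theorem 1.** *Assume model B, or model A with $\mathbb E\log^2(1+\|z\|^2)\le\kappa$. For $T=0$ in model A, no condition on $z$ is needed. Then*

$$
\mathbb E\sup_{v\in\mathcal I}|\Phi(v)-\mathbb E\Phi(v)|^2\le CN,\qquad \operatorname{Var}(F/N)\le C/N. \tag{4}
$$

This follows from the Efron–Stein inequality and the interlacing argument of Ref. [16], and it is the easy part of the paper. For $T>0$ a finite logarithmic moment is necessary for the first bound, because $\det(I+K/v)\ge1+\|z_1\|^2/v$.

**Distribution of the free energy and of the MSE**—Let $\hat\theta(v)=(v+Z^\top Z)^{-1}Z^\top t$ be the MAP estimator at fixed $v$. Put $\Delta(v)=\|\hat\theta(v)-\theta_0\|^2$, so that $\Delta/d$ is its mean square error (MSE).

**Theorem 2.** *Fix $v\in\mathcal I$, and let $Y$ be $\Phi(v)$ or $\Phi'(v)$. In model A with $S>0$ and $N/\kappa\le d\le\kappa N$, $Y$ may also be $\Delta(v)$.*

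*(i) In model A with $\mathbb E\|z\|^{30}\le\kappa$, and in model B,*

$$
cN\le\operatorname{Var}Y\le CN,\qquad W\Big(\frac{Y-\mathbb EY}{\sqrt{\operatorname{Var}Y}},\,G\Big)\le\frac C{\sqrt N}. \tag{5}
$$

*(ii) In model A, let $N\to\infty$ with $\log^2(1+\|z\|^2)$ uniformly integrable. Then $\operatorname{Var}Y$ is of order $N$, and the distance in (5) tends to zero. If $T=0$ or $Y=\Delta(v)$, tightness of $\|z\|$ suffices.*

The extensive quantity $\Phi(v)$ can therefore be coupled to an exactly Gaussian variable with a bounded mean error. The rate in (5) is optimal. Indeed, for $z=0$ in model A the standardised free energy is $(\chi_N^2-N)/\sqrt{2N}$, and the expectation of its sine is of order $N^{-1/2}$. We have not optimised the exponent 30.

**Statistical properties of the spectrum**—The treatment of model A rests on a result about random matrices. Let $L_\varphi=\sum_{k\le N}\varphi(\lambda_k)$, where the $\lambda_k$ are the eigenvalues of $K$. Let $\mathcal C$ be the class of functions

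$$
\varphi(\lambda)=\text{const}+\operatorname{Re}\int\log(1+\lambda/v)\,\nu(dv), \tag{6}
$$

where $\nu$ is a finite complex measure on a compact subset of $\{\operatorname{Re}v>0\}$. By Cauchy's formula, $\mathcal C$ contains $(v+\lambda)^{-j}$ for all $v>0$ and integers $j\ge1$.

**Theorem 3.** *Let the rows of $Z$ be i.i.d., in any dimension.*

*(i) Let $\varphi\in\mathcal C$ and $\mathbb E\|z\|^{30}\le\kappa$. For every $\tau\ge0$ with $s^2=\operatorname{Var}L_\varphi+\tau^2>0$,*

$$
W(L_\varphi-\mathbb EL_\varphi+\tau G,\ sG)\le C(1+N/s^2), \tag{7}
$$

*where $C$ depends only on $\kappa$ and on the support and total variation of $\nu$.*

*(ii) Suppose either that $\varphi\in\mathcal C$ and $\log^2(1+\|z\|^2)$ is uniformly integrable, or that $\varphi$ is absolutely continuous with $\int_0^\infty|\varphi'|<\infty$ and $\|z\|$ is tight. Then, as $N\to\infty$,*

$$
W\big(L_\varphi-\mathbb EL_\varphi,\ \sqrt{\operatorname{Var}L_\varphi}\,G\big)=o(\sqrt N).
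$$

Thus, under these conditions, spectral fluctuations of order $\sqrt N$ are always Gaussian. Part (ii) says nothing about smaller fluctuations, such as those of order one in Ref. [9].

**Statistical properties of the noise estimator**—Let $f(v)=\mathbb E\Phi(v)/N$.

**Theorem 4.** *Assume the hypotheses of Theorem 1. Suppose that some $v_*\in\mathcal I$, at distance at least $1/\kappa$ from the endpoints, satisfies*

$$
f(v)\ge f(v_*)+(v-v_*)^2/\kappa\qquad(v\in\mathcal I). \tag{8}
$$

*Then $\mathbb E(\hat v-v_*)^2\le C/N$, and*

$$
\mathbb E\Big|F-\Phi(v_*)-\frac T2\log N\Big|\le C,\qquad \mathbb E\big|Nf''(v_*)(\hat v-v_*)+\Phi'(v_*)\big|\le C. \tag{9}
$$

*Under the hypotheses of Theorem 2(i), both*

$$
\frac{F-\mathbb EF}{\sqrt{\operatorname{Var}\Phi(v_*)}}\quad\text{and}\quad\frac{Nf''(v_*)(\hat v-v_*)}{\sqrt{\operatorname{Var}\Phi'(v_*)}}
$$

*are therefore within Wasserstein distance $C/\sqrt N$ of $G$.*

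Condition (8) excludes coexisting minima. In model A with $T=1$ and $S\le1$ it holds for every covariate law allowed by Theorem 1, with a suitable constant, once $f'$ vanishes at a point of $\mathcal I$ (Appendix F). For the matched prior $S=1$, that point is $\sigma_0^2$.

**Role of the assumptions**—In model B, a bound on the covariance cannot replace the bound on the higher moments of $u\cdot z$. Take $d=v=1$ and $T=0$. Let $(z,t)=(1,0)$ with probability $1/N$, and $(z,t)=(N^{-1/2},1)$ otherwise. Then $z$ and $t$ are bounded and $\mathbb Ez^2\le2/N$. If $m$ is the number of points of the first kind, (1) gives

$$
\Phi/N=\text{const}-\frac1{2(2+m)}+o_{\mathbb P}(1).
$$

Since $m$ is asymptotically Poisson, even self-averaging fails. Adding independent bounded centred noise to $t$ changes only the constant.

In model A, some control of $\|z\|$ is needed for Gaussianity. Take $T=0$ and $d=N/2$. Let $z$ be zero with probability $1/2$, and otherwise an isotropic Gaussian vector whose variance grows sufficiently fast with $N$. Up to a constant and a negligible error, $\mathbb E[\Phi|Z]$ is then $\frac12(S^2-\sigma_0^2/v)\operatorname{rank}Z$. The rank is $\min\{\mathrm{Bin}(N,\frac12),N/2\}$, which is skewed on the scale $\sqrt N$. The limit law is therefore not Gaussian unless $S^2v=\sigma_0^2$.

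**Summary**—Under the moment conditions above, the conditional self-averaging result of Ref. [3] holds without its two provisos, and it extends to mismatched data. At fixed noise parameter the variance is of order exactly $N$, and the fluctuations are Gaussian at the optimal rate. Under (8), Gaussianity at rate $N^{-1/2}$ carries over to the inferred noise and the full free energy. In model A with $d$ proportional to $N$, it also holds for the MSE of MAP inference. The mean and the variance themselves depend on the covariate law, and we do not compute them. We have not treated $\eta=0$, non-Gaussian priors on $\theta$, or noise priors whose support reaches zero or infinity.

## Appendix A: Ingredients

We write $\|\cdot\|_p$ for $L^p$ norms and use three standard facts.

1. Let $V$ be a square-integrable function of independent variables $\xi_j$, and let $V_j$ not depend on $\xi_j$. Then [17]
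$$
\sum_j\operatorname{Var}\mathbb E[V|\xi_j]\le\operatorname{Var}V\le\sum_j\mathbb E|V-V_j|^2. \tag{A1}
$$
The upper bound is the Efron–Stein inequality.
2. For $s>0$ and 1-Lipschitz $\chi$, the Stein equation $s^2\vartheta'(x)-x\vartheta(x)=\chi(x)-\mathbb E\chi(sG)$ has a bounded solution with $\|\vartheta'\|_\infty\le1/s$ and $\|\vartheta''\|_\infty\le2/s^2$ [18].
3. Independent centred variables $Y_k$ with total variance $s^2>0$ satisfy $W(\sum_kY_k,sG)\le C\sum_k\mathbb E|Y_k|^3/s^2$ [18].

For a symmetric statistic $X$ of a sample $\mathcal D$, and additional data points $a,c$, define

$$
h(a;\mathcal D)=X(\mathcal D+a)-X(\mathcal D),\qquad k(a,c;\mathcal D)=h(a;\mathcal D+c)-h(a;\mathcal D).
$$

A subscript $a$ on $\mathbb E$, $\operatorname{Cov}$ or a norm means that only $a$ is averaged over. By (A1), $\operatorname{Var}X\le N\,\mathbb E|h|^2$ for $N$ i.i.d. points.

The matrices $K$ and $Z^\top Z$ have the same nonzero eigenvalues, and adding a row makes the eigenvalues of $Z^\top Z$ interlace. If $\varphi(0)=0$, the statistic $L_\varphi$ thus has $|h|\le\mathrm{TV}(\varphi)$, the total variation of $\varphi$ on $[0,\infty)$. Hence, for any $\varphi$ of bounded variation [16],

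$$
\operatorname{Var}L_\varphi\le N\,\mathrm{TV}(\varphi)^2. \tag{A2}
$$

Separating the rows longer than $B$ and bounding the trace of the rest gives

$$
\mathbb E\,\#\{k:\lambda_k>\Lambda\}\le N\,\mathbb P(\|z\|>B)+NB^2/\Lambda. \tag{A3}
$$

Now let $v$ range over a compact subset of $\{\operatorname{Re}v>0\}$, on which constants may depend. For a sample $\mathcal D=(Z,t)$ put $R=(v+Z^\top Z)^{-1}$ and

$$
g_{ac}=z_a^\top Rz_c,\quad M_a=1+g_{aa},\quad e_a=t_a-z_a^\top RZ^\top t,\quad w_a=1+\|z_a\|^2.
$$

For $\lambda\ge0$ we have $\operatorname{Re}(v+\lambda)\ge c|v+\lambda|$. Diagonalising $Z^\top Z$ therefore gives $\|R\|+\|RZ^\top\|\le C$ and

$$
\operatorname{Re}M_a\ge1,\quad |M_a|\le Cw_a,\quad \|Rz_a\|^2\le C|M_a|,\quad |g_{ac}|^2\le C|M_a||M_c|. \tag{A4}
$$

By the Schur complement formula, adding $a$ increases $\log\det(I+K/v)$ by $\log M_a$, and increases $t^\top(v+K)^{-1}t$ by $e_a^2/(vM_a)$. Logarithms are principal, and for complex $v$ we define the log-determinant as $\sum_k\log(1+\lambda_k/v)$. The identities extend from real $v$ by analyticity.

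By the Sherman–Morrison formula, adding $c$ to $\mathcal D$ replaces $M_a$ and $e_a$ by

$$
M_a^+=M_a-\delta,\qquad e_a^+=e_a-g_{ac}e_c/M_c,\qquad\text{where }\delta=g_{ac}^2/M_c. \tag{A5}
$$

The logarithm is 1-Lipschitz on the half-plane $\{\operatorname{Re}\ge1\}$, so

$$
|\log M_a^+-\log M_a|\le|\delta|\le|g_{ac}|^2. \tag{A6}
$$

## Appendix B: Normal approximation of symmetric statistics

The following lemma is a variant of Chatterjee's method [19] and of the second-order Poincaré inequalities derived from related ideas [20, 21]. We keep the average over the added point inside the square. This exploits both the rarity of large second differences (Appendix C) and cancellations between their signs (Appendix E).

**Lemma 1.** *Let $X$ be a real, square-integrable, symmetric statistic of $N$ i.i.d. points, also defined for $N-1$ and $N-2$ points. Suppose that $\|h\|_4\le\kappa_1$ for samples of these two sizes. Suppose also that*

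$$
\mathbb E\big[\operatorname{Cov}_a(h(a;\mathcal D'),k(a,c;\mathcal D))^2\big]\le\frac{\kappa_1}{N^2},\qquad \mathbb E\big[(\mathbb E_a\,k(a,c;\mathcal D)^2)^2\big]\le\frac{\kappa_1}{N^2}. \tag{B1}
$$

*Here $\mathcal D,\mathcal D'$ are any two i.i.d. samples of size $N-2$, coupled arbitrarily, and $a,c$ are drawn independently of them and of each other. Then, for $\tau\ge0$ and $s^2=\operatorname{Var}X+\tau^2>0$,*

$$
W(X-\mathbb EX+\tau G,\ sG)\le C(\kappa_1)\,(1+N/s^2).
$$

*Proof.* For a sample $\mathcal D$, let $\mathcal D^p$ be obtained by resampling each point independently with probability $p$. Let $Y$ be another square-integrable symmetric statistic. For samples of size $N$, the function $\mathbb E[X(\mathcal D^p)Y(\mathcal D)]$ is a polynomial in $p$. It equals $\mathbb EXY$ at $p=0$ and $\mathbb EX\,\mathbb EY$ at $p=1$. Differentiating in the resampling probability of each point and using symmetry gives

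$$
\operatorname{Cov}(X,Y)=N\int_0^1\mathbb E\operatorname{Cov}_a\big(h(a;\mathcal D^p),\,Y(\mathcal D+a)\big)\,dp, \tag{B2}
$$

where $\mathcal D$ now has $N-1$ points. In particular,

$$
\operatorname{Var}X=N\int_0^1\mathbb EV_p\,dp,\qquad V_p=\operatorname{Cov}_a\big(h(a;\mathcal D^p),h(a;\mathcal D)\big).
$$

Put $U_0=X(\mathcal D)-\mathbb EX+\tau G$ and $U=U_0+h(a;\mathcal D)$, where $\mathbb EX$ is the mean for $N$ points. Let $\vartheta$ solve the Stein equation. Gaussian integration by parts gives

$$
\mathbb E[U\vartheta(U)]=\operatorname{Cov}(X,\vartheta(U))+\tau^2\,\mathbb E\vartheta'(U).
$$

Apply (B2) conditionally on $G$, and expand $\vartheta(U)$ around $U_0$. The integrand becomes $\mathbb E[\vartheta'(U_0)V_p]$, with an error of at most $\|\vartheta''\|_\infty\|h\|_3^3$ by Hölder's inequality. Moreover,

$$
\big|\mathbb E[\vartheta'(U_0)V_p]-\mathbb E\vartheta'(U)\,\mathbb EV_p\big|\le\|\vartheta'\|_\infty\sqrt{\operatorname{Var}V_p}+\|\vartheta''\|_\infty\|h\|_3^3.
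$$

Consequently

$$
W(U,sG)\le\frac{4N\|h\|_3^3}{s^2}+\frac Ns\sup_p\sqrt{\operatorname{Var}V_p}. \tag{B3}
$$

It remains to show that $\operatorname{Var}V_p\le C/N$. The variable $V_p$ is a function of $N-1$ independent pairs $(c,c^p)$, each consisting of a point and its possibly resampled version. Delete one pair. Denote the differences computed from the remaining points of $\mathcal D$ and $\mathcal D^p$ by $h,k$ and $h',k'$, where $k$ uses $c$ and $k'$ uses $c^p$. The deletion changes $V_p$ by

$$
\operatorname{Cov}_a(h',k)+\operatorname{Cov}_a(k',h)+\operatorname{Cov}_a(k',k).
$$

The first two terms have mean square at most $\kappa_1/N^2$ by the first bound in (B1). So does the third, by the Cauchy–Schwarz inequality and the second bound. Now (A1) gives $\operatorname{Var}V_p\le9\kappa_1/N$. Inserting this in (B3) and using $\sqrt N/s\le1+N/s^2$ proves the lemma. ∎

## Appendix C: Statistical properties of the spectrum

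### 1. Proof of Theorem 3(i)

Drop the constant in (6) and take $X=L_\varphi$. By (A4) and (A6),

$$
|h|+|k|\le C(1+\log w_a),\qquad |k|\le\int|g_{ac}|^2\,|\nu|(dv). \tag{C1}
$$

The first inequality bounds $\|h\|_4$. It also shows that $|h(a;\mathcal D')-\mathbb E_ah(a;\mathcal D')|$ and $|k|$ are at most $Cw_a$. By Minkowski's inequality, both bounds in (B1) follow if, uniformly in $v$,

$$
\mathbb E\big(\mathbb E_a\,w_a|g_{ac}|^2\big)^2=\mathbb E\big[w_aw_b|g_{ac}|^2|g_{bc}|^2\big]\le C/N^2. \tag{C2}
$$

Here $a,b,c$ are three independent points outside a sample $\mathcal D$ of size $N-2$.

To prove (C2), we put these three points into the sample, where they are exchangeable with all the others. Let $A=(I+K/v)^{-1}$ be built from all $N+1$ points. Since $|v|\le|v+\lambda|$, we have $\|A\|\le1$. The matrix $(|A_{ij}|^2)$ thus has row and column sums at most one.

Let $\mathsf M=I_3+(g_{ij})_{i,j\in\{a,b,c\}}$. By the Schur complement formula, $\mathsf M^{-1}$ is the $\{a,b,c\}$ block of $A$. Cramer's rule gives

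$$
g_{ac}=(A_{ab}A_{bc}-A_{ac}A_{bb})\det\mathsf M.
$$

Adding the three points one at a time writes $\det\mathsf M$ as a product of three factors of the form $M_i$. By (A4), $|\det\mathsf M|\le Cw_aw_bw_c$. The same formula holds for $g_{bc}$ with $a$ and $b$ exchanged. Since $|A_{ij}|\le1$, we obtain

$$
w_aw_b|g_{ac}|^2|g_{bc}|^2\le C(w_aw_bw_c)^5\big(|A_{ac}A_{cb}|^2+|A_{ca}A_{ab}|^2+|A_{ab}A_{bc}|^2\big). \tag{C3}
$$

Bound $(w_aw_bw_c)^5$ by $w_a^{15}+w_b^{15}+w_c^{15}$, and sum the right side of (C3) over all ordered triples of distinct points. Each term is a path on three vertices with a weight at one of them. Summing over the two unweighted vertices costs a factor of at most one, so the total is at most $C\sum_iw_i^{15}$. By exchangeability, the expectation for a single triple is at most

$$
\frac{C(N+1)\,\mathbb Ew^{15}}{(N+1)N(N-1)}\le\frac C{N^2}.
$$

This proves (C2), and Lemma 1 gives (7). ∎

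Taking $\tau=N^{1/3}$ and removing $\tau G$ at a cost of $2\tau$ shows also that

$$
W\big(L_\varphi-\mathbb EL_\varphi,\sqrt{\operatorname{Var}L_\varphi}\,G\big)\le CN^{1/3}. \tag{C4}
$$

### 2. Proof of Theorem 3(ii)

If a statistic is replaced by another, the left side of (C4) changes by at most twice the standard deviation of their difference. It therefore suffices to approximate $L_\varphi$ by statistics satisfying (C4), with differences of variance at most $\varepsilon N$ for arbitrarily small $\varepsilon$.

First let $\varphi\in\mathcal C$, with the constant in (6) dropped. Replace each row longer than $B$ by zero, and mark the resulting quantities with a superscript $B$. Then $L_\varphi^B$ satisfies (C4) with a constant depending on $B$, and

$$
\operatorname{Var}(L_\varphi-L_\varphi^B)\le N\,\mathbb E|h-h^B|^2.
$$

Now form $A=(I+K/v)^{-1}$ from the $N$ points, so that $M_a=1/A_{aa}$. If $m$ rows are replaced, $A-A^B$ has rank at most $2m$ and norm at most $2$. Its trace norm is at most $4m$, so by exchangeability

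$$
\mathbb E|A_{aa}-A^B_{aa}|\le4\,\mathbb P(\|z\|>B).
$$

On the event $\|z_a\|\le B'$, both $M_a$ and $M_a^B$ are bounded, and

$$
|\log M_a-\log M_a^B|\le|M_aM_a^B|\,|A_{aa}-A_{aa}^B|.
$$

On the complementary event we use (C1). Altogether,

$$
\mathbb E|h-h^B|^2\le C(B')\,\mathbb P(\|z\|>B)+C\,\mathbb E\big[(1+\log w)^2;\ \|z\|>B'\big].
$$

Under uniform integrability, choosing first $B'$ and then $B$ makes this as small as we wish, uniformly in $N$. If $\varphi\in\mathcal C$ has bounded variation, then $h$ and $h^B$ are bounded. The last term can then be replaced by $C\,\mathbb P(\|z\|>B')$, and tightness suffices.

Finally, let $\varphi'\in L^1(0,\infty)$. The functions $(v+\lambda)^{-2}$, $v>0$, span a dense subspace of $L^1(0,\infty)$. To see this, suppose that a bounded function $b$ annihilates them, and let $\tilde b$ be its Laplace transform. Then $\int_0^\infty e^{-vy}\,y\,\tilde b(y)\,dy=0$ for all $v>0$, which forces $b=0$.

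Hence $\varphi$ is a constant plus a finite combination of functions $(v+\lambda)^{-1}$, up to a remainder of arbitrarily small total variation. The combination lies in $\mathcal C$ and has bounded variation, and (A2) controls the remainder. ∎

## Appendix D: Free energy and MSE in model A

Given $Z$, the vector $t$ is Gaussian with covariance $\sigma_0^2+S^2K$. In an eigenbasis of $K$,

$$
\Phi(v)=\sum_{k\le N}\Big[\frac{\sigma_0^2+S^2\lambda_k}{2(v+\lambda_k)}\,\omega_k^2+\frac T2\log\Big(1+\frac{\lambda_k}v\Big)\Big]+\frac N2\log(2\pi v), \tag{D1}
$$

where the $\omega_k$ are independent standard Gaussian variables, independent of $Z$.

### 1. Proof of Theorem 1 in model A

Let $v$ lie on a fixed contour around $\mathcal I$ in the right half-plane. The coefficient of $\omega_k^2$ in (D1) is a bounded function of $\lambda_k$ with bounded variation. The quadratic part thus has conditional variance at most $CN$, and by (A2) its conditional mean has variance at most $CN$.

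The log-determinant has $|h|\le C(1+\log w_a)$, so its variance is at most $CN$ under the logarithmic moment bound. This term is absent for $T=0$.

Write $\tilde\Phi=\Phi-\mathbb E\Phi$. We have shown that $\mathbb E|\tilde\Phi(v)|^2\le CN$ on the contour, and Cauchy's formula yields

$$
\mathbb E\sup_{\mathcal I}\big(|\tilde\Phi|+|\tilde\Phi'|+|\tilde\Phi''|\big)^2\le CN. \tag{D2}
$$

The functional $\Phi\mapsto F$ in (2) is 1-Lipschitz in the supremum norm. Hence $\operatorname{Var}F\le\mathbb E\sup_{\mathcal I}|\tilde\Phi|^2\le CN$. ∎

### 2. Proof of Theorem 2 in model A

Given $Z$, the error $\hat\theta-\theta_0=-vR\theta_0+RZ^\top\epsilon$ is Gaussian with covariance $R(S^2v^2+\sigma_0^2Z^\top Z)R$. Each choice of $Y$ therefore has the form

$$
Y=m(Z)+\sum_k\psi(\lambda_k)(\omega_k^2-1),\qquad m(Z)=\mathbb E[Y|Z].
$$

For $Y=\Phi$, $\Phi'$ and $\Delta$, respectively,

$$
\psi(\lambda)=\frac{\sigma_0^2+S^2\lambda}{2(v+\lambda)},\qquad-\frac{\sigma_0^2+S^2\lambda}{2(v+\lambda)^2},\qquad\frac{S^2v^2+\sigma_0^2\lambda}{(v+\lambda)^2}.
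$$

In the last case the sum runs over the $d$ eigenvalues of $Z^\top Z$. In all three cases $m$ is a constant plus $L_\varphi$ for some $\varphi\in\mathcal C$. This $\varphi$ has bounded variation if $T=0$ or $Y=\Delta$. By (A2) or (C1), $\operatorname{Var}m\le CN$.

Put $\tau(Z)^2=2\sum_k\psi(\lambda_k)^2$ and $\tau^2=\mathbb E\tau(Z)^2$, so that $\operatorname{Var}Y=\operatorname{Var}m+\tau^2$. The function $|\psi|$ is bounded, and it is bounded away from zero on every interval $[0,\Lambda]$. By (A3) we can choose $\Lambda$ so that, on average, at least half of the relevant eigenvalues lie in $[0,\Lambda]$. Thus $cN\le\tau^2\le CN$, which gives the variance bounds.

Conditionally on $Z$, the third fact of Appendix A replaces $\sum_k\psi(\lambda_k)(\omega_k^2-1)$ by $\tau(Z)G$, at a Wasserstein cost of at most $C\sup|\psi|$. Applying (A2) to $\psi^2$ gives

$$
\mathbb E|\tau(Z)-\tau|\le\frac{\sqrt{\operatorname{Var}(\tau(Z)^2)}}{\tau}\le C.
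$$

Therefore $W(Y-\mathbb EY,\ m-\mathbb Em+\tau G)\le C$.

By Theorem 3, the distance from $m-\mathbb Em+\tau G$ to $\sqrt{\operatorname{Var}Y}\,G$ is at most $C$ in case (i), and is $o(\sqrt N)$ in case (ii). Division by $\sqrt{\operatorname{Var}Y}$ finishes the proof. ∎

## Appendix E: Free energy in model B

Let $X_v=\Phi(v)-\frac N2\log(2\pi v)$, with $v$ on a fixed contour around $\mathcal I$ in the right half-plane. By Cauchy's formula, each of $\Phi$ and $\Phi'$ at a point of $\mathcal I$ is a constant plus a statistic

$$
X=\operatorname{Re}\int X_v\,\nu(dv),\qquad\text{with }\nu\text{ of total variation at most }C.
$$

We verify the hypotheses of Lemma 1 for $X$. By Minkowski's inequality it suffices to estimate the differences $h_v,k_v$ of $X_v$ uniformly in $v$.

### 1. First differences

For a sample $\mathcal D=(Z,t)$ of size at most $N$, put $Q=1+\|t\|/\sqrt N$. Then $\mathbb EQ^8\le C$. Treating real and imaginary parts separately, (3) gives

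$$
\|u^\top z_a\|_{8,a}\le C\|u\|/\sqrt N\qquad(u\in\mathbb C^d). \tag{E1}
$$

Since $\|RZ^\top t\|\le C\|t\|$, it follows that $\|e_a\|_{8,a}\le CQ$. By Appendix A,

$$
h_v=\frac{e_a^2}{2vM_a}+\frac T2\log M_a,\qquad\text{so}\qquad\|h_v\|_{4,a}\le CQ^2. \tag{E2}
$$

Hence $\|h_v\|_4\le C$ and $\operatorname{Var}X_v\le CN$. As in Appendix D, this gives (D2) and Theorem 1 for model B.

### 2. Second differences

Substituting (A5) gives the identity

$$
\frac{(e_a^+)^2}{M_a^+}-\frac{e_a^2}{M_a}=-\frac{2e_ae_cg_{ac}}{M_aM_c}+\frac{\delta}{M_a^+}\Big[\frac{e_a^2}{M_a}-\frac{2e_ae_cg_{ac}}{M_aM_c}+\frac{e_c^2}{M_c}\Big].
$$

Together with (A4) and (A6), this shows that

$$
k_v=k_0+r,\qquad k_0=-\frac{e_ae_cg_{ac}}{vM_aM_c},\qquad|r|\le C|\delta|\,(1+|e_a|^2+|e_c|^2).
$$

By (E1) and (A4), $\|g_{ac}\|_{8,a}\le C\sqrt{|M_c|/N}$, and thus $\|\delta\|_{4,a}\le C/N$. Hölder's inequality gives

$$
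\|k_0\|_{2,a}\le\frac{CQ|e_c|}{\sqrt N},\qquad\|r\|_{2,a}\le\frac{C(Q^2+|e_c|^2)}{N}. \tag{E3}
$$

Since $Q$ and $e_c$ have bounded eighth moments, the second bound in (B1) follows.

For the first bound, put $u_a=h(a;\mathcal D')-\mathbb E_ah(a;\mathcal D')$, and let $Q'$ be the quantity $Q$ for $\mathcal D'$. By (E2), $\|u_a\|_{4,a}\le CQ'^2$. By (E3),

$$
|\mathbb E_a[u_ar]|\le CQ'^2(Q^2+|e_c|^2)/N,
$$

which has mean square at most $C/N^2$.

The term $k_0$ is only of order $N^{-1/2}$, so here we must use its product structure:

$$
\mathbb E_a[u_ak_0]=-\frac{e_c}{vM_c}\,z_c^\top R\,\mathbf m,\qquad\mathbf m=\mathbb E_a\Big[\frac{u_ae_a}{M_a}\,z_a\Big].
$$

Testing $\mathbf m$ against unit vectors and applying (E1) gives $\|\mathbf m\|\le CQ'^2Q/\sqrt N$. The vector $R\mathbf m$ does not depend on $c$, so (E1) applies a second time:

$$
\big\|\mathbb E_a[u_ak_0]\big\|_{2,c}\le C\|e_c\|_{4,c}\,\|z_c^\top R\mathbf m\|_{4,c}\le CQ^2Q'^2/N.
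$$

Since $\mathbb E[Q^4Q'^4]\le C$ for any coupling of the samples, (B1) holds. Lemma 1 with $\tau=0$ proves (5), once we know that $\operatorname{Var}Y\ge cN$.

### 3. Lower bound on the variance

By (A1), $\operatorname{Var}Y\ge N\operatorname{Var}(\bar h)$, where $\bar h$ is the first difference of $Y$ averaged over the other $N-1$ points. By (E2), $\bar h$ is a quadratic polynomial in $t_a$ whose coefficients depend only on $z_a$. Its leading coefficient $\alpha(z_a)$ is the average of $1/(2vM_a)$ for $Y=\Phi$, and of $\partial_v[1/(2vM_a)]$ for $Y=\Phi'$.

For real $v>0$, diagonalising $Z^\top Z$ shows that $0<vM_a\le v+\|z_a\|^2$ and $\partial_v(vM_a)\ge1$. In both cases, therefore, $|\alpha|\ge c/w_a^2$.

Condition on $(z_a,y_a)$ and use the last assumption in (3). With Jensen's inequality this gives

$$
\operatorname{Var}\bar h\ge\mathbb E\alpha^2/\kappa\ge c\,\mathbb Ew^{-4}\ge c\,e^{-4\mathbb E\log w}\ge c.
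$$

This completes the proof of Theorem 2. ∎

## Appendix F: Statistical properties of the noise estimator

### 1. Proof of Theorem 4

From (D1) in model A, and from (1) and (3) in model B, we have $|f''|+|f'''|\le C$ on $\mathcal I$. By (8), $f'(v_*)=0$ and $f''(v_*)\ge2/\kappa$. Put

$$
\Psi=\Phi-\log P,\qquad H=\kappa+N^{-1/2}\sup_{\mathcal I}\big(|\tilde\Phi'|+|\tilde\Phi''|\big).
$$

By (D2), $\mathbb EH^2\le C$. With $x=\sqrt N|v-v_*|$,

$$
x^2/\kappa-Hx\le\Psi(v)-\Psi(v_*)\le Cx^2+Hx. \tag{F1}
$$

The lower bound implies $\sqrt N|\hat v-v_*|\le\kappa H$, which is the first claim.

By (F1), $\Psi(v)-\Psi(v_*)$ lies between $x^2/(2\kappa)-CH^2$ and $Cx^2+H^2$. Inserting these bounds in (2) and integrating, or minimising if $T=0$, gives

$$
|F-\Psi(v_*)-\tfrac T2\log N|\le CH^2.
$$

This proves the first bound in (9).

If $\hat v$ is an interior point, then $\Psi'(\hat v)=0$. Expanding $f'$ and $\tilde\Phi'$ around $v_*$, where $\tilde\Phi'=\Phi'$, we find

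$$
|Nf''(v_*)(\hat v-v_*)+\Phi'(v_*)|\le CN(\hat v-v_*)^2+\sqrt NH|\hat v-v_*|+\kappa\le CH^2.
$$

If $\hat v$ is an endpoint, then $H\ge\sqrt N/\kappa^2$. The left side is at most $CN+\sqrt NH\le CH^2$ in this case too. This proves the second bound in (9). The Gaussian approximations follow from (9) and Theorem 2(i). ∎

### 2. A sufficient condition for (8)

Consider model A with $T=1$ and $S\le1$, and let $\mu$ be the mean eigenvalue distribution of $K$. From (D1),

$$
2f'(v)=J(v)\big[v-\sigma_0^2+(1-S^2)\bar\lambda(v)\big],\qquad J(v)=\int\frac{\mu(d\lambda)}{(v+\lambda)^2}.
$$

Here $\bar\lambda(v)$ is the mean of $\lambda$ under the probability measure proportional to $(v+\lambda)^{-2}\mu(d\lambda)$. Its derivative is the covariance of the two increasing functions $\lambda$ and $-2/(v+\lambda)$ under that measure, and so is nonnegative. The bracket therefore has derivative at least one.

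By (A3), $J\ge c$ on $\mathcal I$. If $f'(v_*)=0$ for some $v_*\in\mathcal I$, integration gives $f(v)-f(v_*)\ge c(v-v_*)^2$ on $\mathcal I$. For $S=1$ the bracket is $v-\sigma_0^2$.
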